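\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm]{geometry}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\oC}{\overline{\mathcal C}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\onevec}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Minimum Conductance Cuts Can Split\\ a Recoverable Planted Subgraph in Half:\\
Implications for Local Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cut of minimum conductance in an Erd\H{o}s-R\'{e}nyi graph $G(n,p)$ with a denser planted
subgraph $G(m,q)$. We assume that $\log n\ll np\ll n$, $m\gg\sqrt n$, $mq\ll np$ and $mp=\Omega(\log(n/m))$.
The position of the subgraph relative to the cut is then governed by $\lambda=m^2(q-p)^2/(np)$.
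If $\lambda$ is below a positive constant, the cut splits the subgraph into asymptotically equal halves,
even when $o(m)$ seed nodes are forced to one side. Almost all of the subgraph lies on one side if and only
if $\lambda\to\infty$. In contrast, for a fixed ratio $q/p>1$, minimizing conductance over the sets of size
$m$ recovers the subgraph already for $\lambda$ of order $(m/n)\log(n/m)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Local graph clustering algorithms, such as Nibble \cite{ST13} and the sweep of a Personalized PageRank (PPR)
vector \cite{ACL06}, start from seed nodes and look for a set of small conductance. Their guarantees, as
well as the examples that show their limits \cite{CKL17,ZLM13}, are stated in terms of conductance.
It is a separate question whether an exact minimizer of conductance would contain the community of the seeds.

Avrachenkov, Kadavankandy and Litvak \cite[Section~6.3]{AKL18} considered this question for an
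Erd\H{o}s-R\'{e}nyi (ER) graph $G(n,p)$ with a denser planted subgraph $G(m,q)$. They computed the
mean-field conductance of sets that contain the planted subgraph. The computation suggests that the
minimizer is the subgraph padded with other nodes until it fills about half of the graph. They also stated,
without proof, that under suitable conditions the subgraph minimizes conductance among the sets of its own
size, and concluded that size is a better guide than conductance.

Here we determine, up to a constant factor, how far the first of these predictions is valid for a
subgraph of size $m=o(n)$. Our assumptions are $\log n\ll np\ll n$, $m\gg\sqrt n$, $mq\ll np$ and
$mp=\Omega(\log(n/m))$. Let
\[
\lambda=\frac{m^2(q-p)^2}{np}.
\]
We prove that the minimum conductance cut keeps all but $o(m)$ planted nodes on one side if and only if
$\lambda\to\infty$. Our main result is that for $\lambda$ below a positive constant each side of the cut
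contains $m/2+o(m)$ planted nodes, just as for a random cut. This remains true if $o(m)$ seed nodes are
required to lie on the same side.

The even split is not caused by a lack of information. For a fixed ratio $q/p>1$, Hajek, Wu and Xu
\cite{HWX17} showed that the subgraph can be recovered, without seeds, once $mp$ exceeds an explicit multiple
of $\log(n/m)$. This corresponds to $\lambda$ of order $(m/n)\log(n/m)$, which tends to zero. We adapt their
argument to show that conductance restricted to the sets of size $m$, as in \cite{LLDM09}, reaches this limit.
Thus dropping the size restriction raises the required value of $\lambda$ by a factor of order
$(n/m)/\log(n/m)$, even if one asks only for a noticeable bias of the subgraph towards one side.
For subgraphs of linear size we also give an explicit criterion for the planted cut itself to be the minimizer.

The scale $\lambda=\Theta(1)$ is known as the threshold of efficient algorithms. In sparse graphs belief
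propagation succeeds for $\lambda>1/e$ \cite{HWX18}, and low-degree polynomials fail below this value
\cite{SW25}. Those lower bounds do not apply to the exact solution of an NP-hard problem such as minimum
conductance. The closest results on exact solutions are those of Dembo, Montanari and Sen \cite{DMS17} and of
Sen \cite{Sen18}. They express the minimum bisection of ER graphs and of two-block models with large average
degree $d$ through the Sherrington-Kirkpatrick spin glass, with an error $o(n\sqrt d)$. For bounded $\lambda$
the planted subgraph changes the size of a cut by $O(m\sqrt d)$, which is within that error. To our knowledge,
the position of a sublinear planted subgraph in the optimal cut has not been determined before.

Our proof does not compute the optimal value. We show that in the ER graph a cut with bias $b$ on a prescribed
set of $m$ nodes loses at least a constant times $b^2m\sqrt d$ edges against the optimum. If the loss were
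smaller, the nearly optimal cuts would form many different patterns on this set. Resampling a few of its edges
would then improve the expected optimum, although the law of the graph stays the same. Resampling is a standard
device in the study of chaos and stability of ground states \cite{Cha09,CR24,CHL18}. We also borrow from the
cavity method \cite{ASS03} the comparison of systems of different sizes, and we use Lindeberg's method in the
form of \cite{Cha05} and Talagrand's comparison theorem \cite{Tal87}.

Section~\ref{sec:model} describes the model and the standard tools. Section~\ref{sec:split} derives the even
split from a bound for the ER graph, which is proved in Section~\ref{sec:cost}. Section~\ref{sec:together}
shows when the subgraph stays together. Section~\ref{sec:implications} treats sets of prescribed size and
subgraphs of linear size, and Section~\ref{sec:conclusions} lists open questions.

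\section{Graph model and notations}
\label{sec:model}

The main symbols are collected in Table~\ref{tab:notation}. The node set is $V=\{1,\dots,n\}$, the planted
set is $\cC=\{1,\dots,m\}$, and $\oC=V\setminus\cC$. The first $k\ge0$ nodes of $\cC$ form the seed set $\cS$.
In the graph $G$, pairs inside $\cC$ are joined with probability $q$ and all other pairs with probability
$p<q$, independently. We couple $G$ with a graph $G_0\sim G(n,p)$ so that $G$ is obtained from $G_0$ by adding
edges inside $\cC$. The adjacency matrices are $A=\{a_{uv}\}$ and $A^0=\{a^0_{uv}\}$. We put
$W=A^0-\E A^0$ and $d=np$. The degree of a node $v$ is $d_v$, and $\vol(U)=\sum_{v\in U}d_v$.

A cut is a vector $\sigma\in\{-1,1\}^V$, and $\sigma(U)=\sum_{v\in U}\sigma_v$. The conductance
$\phi(\sigma)$ is the number of edges of $G$ between the two sides divided by the smaller of their volumes.
We set $\phi(\sigma)=1$ if that volume is zero. Let
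\[
\Sigma=\{\sigma:\ \sigma_v=1\mbox{ for all }v\in\cS\},\qquad \phi^*=\min_{\sigma\in\Sigma}\phi(\sigma).
\]
For $k=0$ this is the usual minimum conductance. Fix any sequence $\varepsilon_n\ge0$ tending to zero.
We call $\sigma\in\Sigma$ \emph{nearly optimal} if
\[
\phi(\sigma)\le\phi^*+\varepsilon_n\frac{m}{n\sqrt d}.
\]
The \emph{bias} of a cut is $b(\sigma)=|\sigma(\cC)|/m$, so its two sides contain $(1\pm b(\sigma))m/2$
planted nodes.

Until the end of Section~\ref{sec:together} we assume that, for a constant $\beta>0$,
\begin{equation}
\label{eq:assume}
\begin{gathered}
d=\omega(\log n),\qquad p=o(1),\qquad mq=o(d),\\
m=\omega(\sqrt n),\qquad mp\ge\beta\log(n/m),\qquad k=o(m).
\end{gathered}
\end{equation}
The condition $mq=o(d)$ implies $m=o(n)$, and is equivalent to it when $q/p$ is bounded.
The letter $C$ denotes constants that depend only on $\beta$ and may change from line to line.
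We write a.a.s.\ for ``with probability tending to one'', and put
\[
\Delta=m\sqrt d+m^2(q-p)=(1+\sqrt\lambda)\,m\sqrt d .
\]

We use two published results. The first is the spectral bound of \cite[Theorem~5.2]{LR15}. If the edges of a
graph on $n$ nodes are independent and have probabilities at most $r$, where $nr\ge\log n$, then a.a.s.\ its
centred adjacency matrix has norm at most $C_1\sqrt{nr}$. Here $C_1\ge1$ is an absolute constant.

The second is Talagrand's comparison theorem \cite{Tal87}, see \cite[Corollary~8.6.3]{Ver18}. Let $(X_\tau)$
and $(Y_\tau)$ be centred processes on a finite set, with $Y$ Gaussian. Suppose that
$\P(|X_\tau-X_{\tau'}|>u\|Y_\tau-Y_{\tau'}\|_{L^2})\le2e^{-u^2/2}$ for all $\tau,\tau'$ and $u>0$.
Then $\E\max X_\tau$ is at most an absolute constant times $\E\max Y_\tau$.

We also need the following standard estimate.

\begin{lemma}
\label{l:bernoulli}
Let $f_1,\dots,f_J$, $J\ge2$, be functions of $N$ independent Bernoulli$(r)$ variables. Suppose that changing
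one variable changes each $f_j$ by at most $L$. Then
\[
\operatorname{Var}(f_j)\le L^2Nr,\qquad \E\max_j(f_j-\E f_j)\le2L\left(\sqrt{Nr\log J}+\log J\right).
\]
\end{lemma}
\noindent{\bf Proof:}
Expose the variables $x_i$ one by one. The martingale differences of $f_j$ have the form $(x_i-r)\delta_i$,
where $\delta_i$ is predictable and $|\delta_i|\le L$. This bounds the variance. Since $e^x\le1+x+x^2$ for
$|x|\le1$, it also gives $\E e^{\theta(f_j-\E f_j)}\le e^{\theta^2L^2Nr}$ for $0<\theta\le1/L$. The expected
maximum is therefore at most $\theta^{-1}\log J+\theta L^2Nr$. Take
$\theta=L^{-1}\min\{1,\sqrt{\log J/(Nr)}\}$. \hfill$\Box$

\medskip
By the Chernoff bound, the spectral bound and Chebyshev's inequality, a.a.s.
\begin{equation}
\label{eq:good}
\mbox{all degrees in $G_0$ and $G$ are }(1+o(1))d,\quad \|W\|_2\le C_1\sqrt d,\quad
|E(G)\setminus E(G_0)|\le\Delta .
\end{equation}
Since $m\sqrt{mq}+m=o(m\sqrt d)$, Lemma~\ref{l:bernoulli} and Markov's inequality give, a.a.s.,
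\begin{equation}
\label{eq:cutnorm}
\max_{\tau,\sigma\in\{-1,1\}^{\cC}}\Big|\sum_{u,v\in\cC,\,u\ne v}(a_{uv}-q)\tau_u\sigma_v\Big|=o(m\sqrt d).
\end{equation}
The same holds with $a^0_{uv}-p$ in place of $a_{uv}-q$.

\section{Conditions for an even split of the planted subgraph}
\label{sec:split}

Our main result is the following.

\begin{theorem}
\label{thm:split}
There is $\lambda_0>0$, depending only on $\beta$, with the following property. If \eqref{eq:assume} holds and
$\lambda\le\lambda_0$, then a.a.s.\ each side of every nearly optimal cut contains $n/2+o(n)$ nodes, of which
$m/2+o(m)$ belong to $\cC$.
\end{theorem}

Conductance is very sensitive to the balance of volumes: moving one node changes a volume by about $d$,
while it typically changes the size of the cut by about $\sqrt d$. We therefore replace conductance by a
score with a milder penalty for imbalance. Put $s_0=4C_1n/\sqrt d$. For a graph $F$ on a node set $U$, with
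adjacency entries $a^F_{uv}$ and degrees $d^F_v$, and for $\sigma\in\{-1,1\}^U$, define
\begin{align*}
H_F(\sigma)&=\sum_{\{u,v\}\subseteq U}(a^F_{uv}-p)\sigma_u\sigma_v,&
B_F(\sigma)&=\Big|\sum_{v\in U}d^F_v\sigma_v\Big|,\\
R_F(\sigma)&=\frac p2\min\{\sigma(U)^2,s_0^2\}-\frac{13C_1}{\sqrt d}B_F(\sigma),&
Q_F(\sigma)&=H_F(\sigma)+R_F(\sigma).
\end{align*}
The parameters $p$, $d$ and $s_0$ do not change with $F$. The score $Q_F$ is invariant under relabelling of
the nodes. The first term of $R_F$ is a Lipschitz function of $\sigma(U)$ with constant $ps_0=4C_1\sqrt d$.
Hence $R_F$ has two properties.
\begin{itemize}
\item[(R1)] Adding or removing an edge changes $R_F(\sigma)$ by at most $C/\sqrt d$.
\item[(R2)] Deleting the nodes of a set $X$, or changing some of their signs, changes $R_F(\sigma)$ by at most
$C\sum_{v\in X}(\sqrt d+d^F_v/\sqrt d)$. If $F\sim G(N,p)$ with $N\le2n$ and $X$ is fixed, the expectation of
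this bound is at most $C|X|\sqrt d$.
\end{itemize}
Let $M=\max_\sigma Q_{G_0}(\sigma)$, where the maximum is over all cuts, and for $x\ge0$ put
\[
D(\sigma)=\frac{M-Q_{G_0}(\sigma)}{m\sqrt d}\ge0,\qquad
\Phi(x)=\max_{\sigma\in\Sigma}\Big[\frac x2\,b(\sigma)^2-D(\sigma)\Big].
\]
We call $D(\sigma)$ the \emph{deficit} of the cut. Both $D$ and $\Phi$ are determined by $G_0$.

By (R1), for large $n$ one edge changes $Q_{G_0}(\sigma)$ by at most $2$. So Lemma~\ref{l:bernoulli} shows,
for every deterministic nonempty family $\mathcal X$ of cuts and every $x$, that
\begin{equation}
\label{eq:conc}
\operatorname{Var}\Big(\min_{\sigma\in\mathcal X}D(\sigma)\Big)+\operatorname{Var}(\Phi(x))=O(n/m^2)=o(1).
\end{equation}
Consequently, a deterministic bound on such a quantity that holds with probability bounded away from zero
holds a.a.s., up to an error $o(1)$.

The next lemma reduces the minimization of conductance in $G$ to a problem about $G_0$.

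\begin{lemma}
\label{l:reduction}
A.a.s.\ every nearly optimal cut $\sigma$ satisfies $|\sigma(V)|\le C(n/\sqrt d+\Delta/d)=o(n)$ and
\begin{equation}
\label{eq:reduction}
\frac{\sqrt\lambda}2\,b(\sigma)^2-D(\sigma)\ge\Phi(\sqrt\lambda)-o(1+\sqrt\lambda).
\end{equation}
\end{lemma}
\noindent{\bf Proof:}
Assume \eqref{eq:good} and both versions of \eqref{eq:cutnorm}. For a cut $\sigma$ write $s=\sigma(V)$ and
$B=B_G(\sigma)$. Every node is incident to $o(d)$ added edges, so $\|A-p\onevec\onevec^T\|_2=o(d)$. If $U$ is
the side with fewer nodes, the number of cut edges is
$\vol(U)-\onevec_U^TA\onevec_U=d|U|(1-|U|/n+o(1))$. Thus, uniformly in $\sigma$,
\[
\phi(\sigma)=\frac12+\frac{|s|}{2n}+o(1).
\]
The family $\Sigma$ contains a cut with $|s|\le1$. Hence nearly optimal cuts have $s=o(n)$ and
$\phi(\sigma)=1/2+o(1)$.

The number of cut edges also equals $(\vol(V)-\sigma^TA\sigma)/4$, and the smaller volume is $(\vol(V)-B)/2$.
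This gives the identity
\begin{equation}
\label{eq:gamma}
\Gamma(\sigma):=\vol(V)\Big(\frac12-\phi(\sigma)\Big)+\frac d2=H_G(\sigma)+\frac p2s^2-\phi(\sigma)B .
\end{equation}

We first bound $\Gamma(\sigma)$ from above for a nearly optimal $\sigma$. We have
\begin{equation}
\label{eq:degreesum}
\sum_v|d_v-d|\le\sqrt n\,\|W\onevec\|_2+np+2\Delta\le2C_1n\sqrt d+2\Delta,
\end{equation}
and therefore
\begin{equation}
\label{eq:sbound}
d|s|\le B+2C_1n\sqrt d+2\Delta .
\end{equation}
If $|s|\le s_0$, then $ps^2/2$ is the first term of $R_G(\sigma)$. If $|s|>s_0$, then \eqref{eq:sbound} gives
$d|s|\le2B+4\Delta$, so $ps^2=(|s|/n)\,d|s|=o(B+\Delta)$. In both cases
\begin{equation}
\label{eq:upper}
\Gamma(\sigma)\le Q_G(\sigma)-B/4+o(\Delta).
\end{equation}

Next let $\hat\sigma$ maximize $Q_G$ over $\Sigma$. We claim that $B_G(\hat\sigma)\le4d$. Suppose otherwise.
The side of larger volume contains at least $n/4$ nodes of $\oC$. Since $\|W\hat\sigma\|_2^2\le C_1^2nd$, one
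of them, say $w$, has $|(W\hat\sigma)_w|\le2C_1\sqrt d$. Change the sign of $w$. The rows of $A$ and $A^0$ at
$w$ agree, so $H_G$ decreases by at most $4C_1\sqrt d$. The first term of $R_G$ decreases by at most
$8C_1\sqrt d$, and $B_G$ decreases by $2d_w\ge d$. Hence $Q_G$ increases, which is a contradiction.

By \eqref{eq:gamma} and $\phi\le1$ we now have $\Gamma(\hat\sigma)\ge Q_G(\hat\sigma)-4d$, and $d=o(m\sqrt d)$.
Near optimality gives $\Gamma(\sigma)\ge\Gamma(\hat\sigma)-o(m\sqrt d)$. Together with \eqref{eq:upper}, this
yields
\[
Q_G(\sigma)-B/4\ge\max_\Sigma Q_G-o(\Delta).
\]
In particular $B=o(\Delta)$, and \eqref{eq:sbound} gives the bound on $|s|$.

Finally, by (R1), $|R_G-R_{G_0}|\le C\Delta/\sqrt d$, which is $o(m\sqrt d)$ because $mq=o(d)$. By
\eqref{eq:cutnorm}, $H_G(\sigma)-H_{G_0}(\sigma)=\frac12(q-p)\sigma(\cC)^2+o(m\sqrt d)$. So, uniformly over
all cuts,
\[
Q_G(\sigma)=M+m\sqrt d\,\Big(\frac{\sqrt\lambda}2\,b(\sigma)^2-D(\sigma)+o(1)\Big),
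\]
and \eqref{eq:reduction} follows. \hfill$\Box$

\medskip
It remains to find the deficit that is needed for a given bias. The upper bound is simple.

\begin{lemma}
\label{l:forcing}
A.a.s.\ some cut in $\Sigma$ has deficit $o(1)$, and some cut equal to $1$ on all of $\cC$ has deficit at
most $C$. In particular, $\Phi(x)\ge-o(1)$ and $\Phi(x)\ge x/2-C$ for all $x\ge0$.
\end{lemma}
\noindent{\bf Proof:}
For $X\subseteq V$ let $D_X$ be the least deficit of a cut equal to $1$ on $X$. Its law depends only on
$|X|$, so we may take $X$ uniformly random and independent of $G_0$. Suppose that $G_0$ satisfies
\eqref{eq:good}. Take a maximizer $\sigma$ of $Q_{G_0}$, and let $y$ be the indicator vector of
$\{v\in X:\sigma_v=-1\}$. Then
\[
|H_{G_0}(\sigma+2y)-H_{G_0}(\sigma)|=|2y^TW\sigma+2y^TWy|\le2\sum_{v\in X}|(W\sigma)_v|+2\|W\|_2|X|.
\]
The average of the right-hand side over $X$ is at most $4\|W\|_2|X|$. With (R2) we obtain
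$\E(D_X\,|\,G_0)\le C|X|/m$. For $|X|=k=o(m)$ apply Markov's inequality. For $|X|=m$ apply Markov's
inequality and then \eqref{eq:conc}. \hfill$\Box$

\medskip
The lower bound is the main step, and we prove it in Section~\ref{sec:cost}. Put
\[
\tilde b(\sigma)=\min\Big\{1,\ \Big|\frac{\sigma(\cC)}m-\frac{\sigma(V)}n\Big|\Big\}.
\]

\begin{theorem}
\label{thm:cost}
There is $c_0>0$, depending only on $\beta$, such that under \eqref{eq:assume} a.a.s.\ all cuts satisfy
\[
D(\sigma)\ge c_0\,\tilde b(\sigma)^2-o(1).
\]
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{thm:split}:}
Take $\lambda_0=c_0^2$, and let $\sigma$ be nearly optimal. By Lemma~\ref{l:reduction}, $\sigma(V)=o(n)$, so
$\tilde b(\sigma)=b(\sigma)+o(1)$. Theorem~\ref{thm:cost}, \eqref{eq:reduction} and Lemma~\ref{l:forcing} give
\[
c_0\,b(\sigma)^2-o(1)\le D(\sigma)\le\frac{\sqrt\lambda}2\,b(\sigma)^2+o(1)\le\frac{c_0}2\,b(\sigma)^2+o(1).
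\]
Hence $b(\sigma)=o(1)$. \hfill$\Box$

\section{Cost of a biased cut in the ER graph}
\label{sec:cost}

This section concerns only $G_0$. Put $\mu_N=\E\max_\sigma Q_F(\sigma)$ for $F\sim G(N,p)$, so that
$\mu_n=\E M$. The proof of Theorem~\ref{thm:cost} rests on three lemmas. Lemma~\ref{l:increment} bounds the
gain from new nodes. Lemma~\ref{l:fields} deduces that the edges leaving $\cC$ contribute $O(m\sqrt d)$ to the
score of every cut of bounded deficit. Lemma~\ref{l:resample} uses this bound to control the effect of
resampling those edges.

\begin{lemma}
\label{l:increment}
For $0\le j\le n$ we have $\mu_{n+j}\le\mu_n+Cj\sqrt d$.
\end{lemma}
\noindent{\bf Proof:}
Take a maximizer $\sigma$ for $F\sim G(n+j,p)$ and delete $j$ nodes chosen uniformly at random. The remaining
graph has the law $G(n,p)$. Every pair is deleted with the same probability, which is at most $2j/n$. So the
expected loss in $H$ is at most $(2j/n)\,\E\max|H_F|$. This is at most $Cj\sqrt d$ by
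Lemma~\ref{l:bernoulli}. By (R2) the expected loss in $R$ is also at most $Cj\sqrt d$. \hfill$\Box$

\medskip
For $v\in\cC$ put
\[
h_v(\sigma)=\sum_{w\in\oC}(a^0_{vw}-p)\sigma_w,\qquad T(\sigma)=\sum_{v\in\cC}|h_v(\sigma)|.
\]

\begin{lemma}
\label{l:fields}
The nonnegative random variable $T^*=\max_\sigma\,[\,T(\sigma)-m\sqrt d\,D(\sigma)]$ satisfies
$\E T^*\le Cm\sqrt d$.
\end{lemma}
\noindent{\bf Proof:}
We must show that $\E\max(Q_{G_0}+T)\le\mu_n+Cm\sqrt d$. Let $F$ be the subgraph of $G_0$ induced on $\oC$.
For $y\in\mathbb R^{\oC}$ define
\[
\Psi(y)=\max_{\sigma\in\{-1,1\}^{\oC}}\big[Q_F(\sigma)+\langle y,\sigma\rangle\big].
\]
This function is convex, and $|\Psi(y)-\Psi(y')|\le\|y-y'\|_1$. For $\tau\in\{-1,1\}^{\cC}$ let $Y^\tau$ be
the vector with coordinates $Y^\tau_w=\sum_{v\in\cC}\tau_v(a^0_{vw}-p)$. Then
$T(\sigma)=\max_\tau\langle Y^\tau,\sigma\rangle$. The pairs between $\cC$ and $\oC$ contribute at most
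$T(\sigma)$ to $H_{G_0}(\sigma)$. Using (R2), and Lemma~\ref{l:bernoulli} for the pairs inside $\cC$, we get
\begin{equation}
\label{eq:f1}
\E\max(Q_{G_0}+T)\le\E\max_\tau\Psi(2Y^\tau)+Cm\sqrt d .
\end{equation}

Write $\E_F$ for the expectation given $F$. Lemma~\ref{l:bernoulli} with $J=2^m$, $N\le mn$ and $L=2$ gives
\begin{equation}
\label{eq:f2}
\E_F\max_\tau\Psi(2Y^\tau)\le\max_\tau\E_F\Psi(2Y^\tau)+Cm\sqrt d .
\end{equation}
Let $Z^{(j)}$ be a vector, independent of $F$, whose coordinates are independent copies of the difference of
two independent Binomial$(j,p)$ variables. For every $\tau$, the difference between $Y^\tau$ and an
independent copy has the law of $Z^{(m)}$. So Jensen's inequality gives
\begin{equation}
\label{eq:f3}
\E_F\Psi(2Y^\tau)\le\E_F\Psi(2Z^{(m)}).
\end{equation}

We now remove the factor $2$ at the price of more nodes. With $K=\lceil510+2/\beta\rceil$ we claim that
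\begin{equation}
\label{eq:f4}
\E_F\Psi(2Z^{(m)})\le\E_F\Psi(Z^{(Km)})+2m .
\end{equation}
Put $p'=2p(1-p)\ge p$. The coordinates $Z^{(m)}_w$ and $Z^{(Km)}_w$ are sums of $N_w$ and $N'_w$ independent
uniform signs, where $N_w\sim\mbox{Binomial}(m,p')$ and $N'_w\sim\mbox{Binomial}(Km,p')$. Take these counts
independent, and call $w$ bad if $N'_w<7N_w$. Then
\[
\E\big(N_w1\{w\mbox{ is bad}\}\big)\le\E\,2^{8N_w-N'_w}\le e^{(255-K/2)mp'}\le e^{-mp/\beta}\le m/n .
\]
So setting the bad coordinates of $2Z^{(m)}$ to zero changes the expectation of $\Psi$ by at most $2m$.

Now condition on the counts. A sum $S$ of seven independent uniform signs has $\E|S|=35/16>2$. By Jensen's
inequality given the sign of $S$, we have $\E g(2\xi)\le\E g(S)$ for a uniform sign $\xi$ and every convex $g$.
In each coordinate that is not bad, replace the $N_w$ doubled signs one at a time by such sums. Then add
independent signs until every coordinate $w$ has $N'_w$ of them. No step decreases the expectation of $\Psi$,
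and \eqref{eq:f4} follows.

Finally, extend $F$ by $2Km$ new nodes to a graph with the law $G(n+(2K-1)m,p)$. Give the sign $1$ to half of
the new nodes and $-1$ to the other half. The pairs between new and old nodes contribute
$\langle Z,\sigma\rangle$ to $H$, where $Z$ has the law of $Z^{(Km)}$. The contribution of the pairs of new
nodes has mean zero. By (R2) and Lemma~\ref{l:increment}, which applies because $m=o(n)$,
\[
\E\Psi(Z^{(Km)})\le\mu_{n+(2K-1)m}+Cm\sqrt d\le\mu_n+Cm\sqrt d .
\]
Combining this with \eqref{eq:f1}--\eqref{eq:f4} proves the lemma. \hfill$\Box$

\medskip
Let $\cN_t=\{\sigma:D(\sigma)\le t\}$, and let $(\xi_v)_{v\in\cC}$ be independent uniform signs, independent
of $G_0$. The next lemma says that no cut of small deficit correlates well with these signs.

\begin{lemma}
\label{l:resample}
For every fixed $t\in(0,1/2]$,
\[
\E\max_{\sigma\in\cN_t}\Big|\sum_{v\in\cC}\xi_v\sigma_v\Big|\le(C\sqrt t+o(1))\,m .
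\]
\end{lemma}
\noindent{\bf Proof:}
Obtain $G'$ from $G_0$ by resampling each pair between $\cC$ and $\oC$ independently with probability $t$.
Then $G'\sim G(n,p)$. For $v\in\cC$ and $w\in\oC$ write its adjacency entries as
\[
a'_{vw}-p=(1-t)(a^0_{vw}-p)+z_{vw}.
\]
Given $G_0$, the variables $z_{vw}$ are independent. Up to sign, $z_{vw}$ is a centred Bernoulli variable
with parameter $tp$ if $a^0_{vw}=0$, and with parameter $t(1-p)$ otherwise. Thus $|z_{vw}|\le1$, each
conditional variance is at least $tp/2$, and the sum $\mathcal V$ of these variances has
$\E\mathcal V\le2tmd$.

Put $Z(\sigma)=\sum_{v,w}z_{vw}\sigma_v\sigma_w$. Let $\nu$ be the number of pairs on which $G'$ and $G_0$
differ, so that $\E\nu\le2tmd$. By (R1),
\[
Q_{G'}(\sigma)\ge Q_{G_0}(\sigma)-tT(\sigma)+Z(\sigma)-C\nu/\sqrt d .
\]
On $\cN_t$ we have $Q_{G_0}\ge M-tm\sqrt d$ and $T\le T^*+tm\sqrt d$. Maximize over $\cN_t$ and take
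expectations. Since $\E\max Q_{G'}=\E M$, Lemma~\ref{l:fields} gives
\begin{equation}
\label{eq:r1}
\E\max_{\sigma\in\cN_t}Z(\sigma)\le Ctm\sqrt d .
\end{equation}

Next we pass to a Gaussian process. Condition on $G_0$. Let $\mathcal T\subseteq\{-1,1\}^{\cC}$ be the set of
restrictions to $\cC$ of the cuts in $\cN_t$. For each $\tau\in\mathcal T$ fix one extension
$\sigma^\tau\in\cN_t$. Define $\mathcal Z_\tau$ in the same way as $Z(\sigma^\tau)$, but with the $z_{vw}$
replaced by independent centred Gaussian variables of the same variances. Since $|\mathcal T|\le2^m$, the
function
\[
f(z)=\theta^{-1}\log\sum_{\tau\in\mathcal T}e^{\theta Z(\sigma^\tau)}
\]
is within $m/\theta$ of $\max_\tau Z(\sigma^\tau)$. Its third derivative in one coordinate is $\theta^2$ times
the third central moment of a $\pm1$ variable, and so is at most $8\theta^2$ in absolute value. Replace the
coordinates by Gaussian ones one at a time and use Taylor's formula, as in \cite{Cha05}. The first two moments
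agree, and the third absolute moments are at most twice the variances. Hence the conditional expectation of
$f$ changes by at most $C\theta^2\mathcal V$ in total. With $\theta=d^{-1/3}$, \eqref{eq:r1} yields
\begin{equation}
\label{eq:r2}
\E\max_{\tau\in\mathcal T}\mathcal Z_\tau\le Ctm\sqrt d+Cmd^{1/3}.
\end{equation}

Put $\delta(\tau,\tau')=\min\{\|\tau-\tau'\|_2,\|\tau+\tau'\|_2\}$. Given $G_0$, the variance of
$\mathcal Z_\tau-\mathcal Z_{\tau'}$ is at least
\[
\frac{tp}2\sum_{w\in\oC}\|\sigma^\tau_w\tau-\sigma^{\tau'}_w\tau'\|_2^2\ge\frac{td}4\,\delta(\tau,\tau')^2 .
\]
On the other hand, let $X_\tau=|\langle\xi,\tau\rangle|-\E|\langle\xi,\tau\rangle|$. The subtracted mean does
not depend on $\tau$ and is at most $\sqrt m$. Also $|X_\tau-X_{\tau'}|\le|\langle\xi,\tau\pm\tau'\rangle|$ for
both choices of sign. Hoeffding's inequality gives
$\P(|X_\tau-X_{\tau'}|>u\,\delta(\tau,\tau'))\le2e^{-u^2/2}$. So Talagrand's comparison theorem applies,
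given $G_0$, with $Y_\tau=2\mathcal Z_\tau/\sqrt{td}$. By \eqref{eq:r2},
\[
\E\max_{\tau\in\mathcal T}|\langle\xi,\tau\rangle|\le\sqrt m+C\sqrt t\,m+Ct^{-1/2}d^{-1/6}m,
\]
which is the required bound. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{thm:cost}:}
We use the usual symmetrization argument for empirical processes. The family $\cN_t$ depends on $\cC$ only
through $m$, and the law of $G_0$ is invariant under relabelling. So we may take $\cC=\{v_1,\dots,v_m\}$, where
$v_1,\dots,v_m,v'_1,\dots,v'_m$ are distinct uniformly random nodes, independent of $G_0$. For a fixed cut,
\[
\E\Big(\sum_i(\sigma_{v_i}-\sigma_{v'_i})\,\Big|\,v_1,\dots,v_m\Big)
=\frac{nm}{n-m}\Big(\frac{\sigma(\cC)}m-\frac{\sigma(V)}n\Big).
\]
Exchanging $v_i$ and $v'_i$ does not change the joint law of these nodes. By Jensen's inequality and
Lemma~\ref{l:resample}, there is a constant $C_2\ge1$ such that
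\[
m\,\E\max_{\cN_t}\tilde b\le\E\max_{\cN_t}\Big|\sum_i\xi_i(\sigma_{v_i}-\sigma_{v'_i})\Big|
\le2\,\E\max_{\cN_t}\Big|\sum_i\xi_i\sigma_{v_i}\Big|\le(C_2\sqrt t+o(1))\,m .
\]
Return to the fixed set $\cC$. Put $c_0=1/(16C_2^2)$, fix $x\in(0,1]$ and take $t=c_0x^2$. By Markov's
inequality, with probability at least $3/4-o(1)$ no cut in $\cN_t$ has $\tilde b\ge x$. By \eqref{eq:conc},
\[
\min\{D(\sigma):\ \tilde b(\sigma)\ge x\}\ge c_0x^2-o(1),\quad\mbox{a.a.s.}
\]
Apply this to $x=1/r,2/r,\dots,1$ and let $r$ tend to infinity slowly enough. \hfill$\Box$

\section{Conditions for keeping the planted subgraph together}
\label{sec:together}

We now show that the scale of $\lambda$ in Theorem~\ref{thm:split} cannot be improved, and that no bounded
value of $\lambda$ is enough to keep almost all of $\cC$ on one side.

\begin{theorem}
\label{thm:together}
Assume \eqref{eq:assume}.
\begin{itemize}
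\item[(a)] A.a.s.\ every nearly optimal cut has $b(\sigma)\ge1-C/\sqrt\lambda-o(1)$.
\item[(b)] For every $\Lambda<\infty$ there is $\eta=\eta(\beta,\Lambda)>0$ such that, if $\lambda\le\Lambda$,
then a.a.s.\ every nearly optimal cut has $b(\sigma)\le1-\eta$.
\end{itemize}
In particular, the bias of a minimum conductance cut tends to one in probability if and only if
$\lambda\to\infty$.
\end{theorem}
\noindent{\bf Proof:}
Put $x=\sqrt\lambda$. By Lemmas~\ref{l:reduction} and~\ref{l:forcing}, a nearly optimal cut satisfies
$x\,b(\sigma)^2/2\ge x/2-C-o(1+x)$. Since $1-b\le1-b^2$, this proves (a).

For (b), consider a second planted graph, built on the same $G_0$ with $q'=q+\sqrt d/m$ in place of $q$.
Here $q'=o(1)$, the assumptions \eqref{eq:assume} hold, and $\sqrt\lambda$ is replaced by $x+1$. By
Lemma~\ref{l:pair} below there is $\eta'>0$ such that, with probability at least $\eta'$, the second graph has
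a conductance minimizer with $b^2\le1-\eta'$. Applying \eqref{eq:reduction} to that minimizer gives
\[
\Phi(x+1)-\Phi(x)\le(1-\eta')/2+o(1)
\]
with probability at least $\eta'-o(1)$. By \eqref{eq:conc} this inequality holds a.a.s. On the other hand, if
$\sigma$ is nearly optimal in $G$, then by \eqref{eq:reduction}
\[
\Phi(x+1)\ge\frac{x+1}2\,b(\sigma)^2-D(\sigma)\ge\Phi(x)+\frac12\,b(\sigma)^2-o(1).
\]
Hence $b(\sigma)^2\le1-\eta'+o(1)$, which proves (b). The last assertion follows from (a), and from (b)
applied along subsequences. \hfill$\Box$

\medskip
The remaining lemma is proved by redistributing edges between two planted nodes. This leaves the conductance
unchanged for every cut that has the two nodes on the same side.

\begin{lemma}
\label{l:pair}
Assume \eqref{eq:assume} and $\lambda\le\Lambda$. Let $\sigma^*$ be chosen uniformly among the minimizers of
$\phi$ in $\Sigma$. Then, for large $n$, $\E(1-b(\sigma^*)^2)$ is at least a positive constant that depends
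only on $\beta$ and $\Lambda$.
\end{lemma}
\noindent{\bf Proof:}
Fix distinct $v,v'\in\cC\setminus\cS$ and put $\pi=\P(\sigma^*_v\ne\sigma^*_{v'})$. By symmetry and $k=o(m)$ we
have $\E(1-b(\sigma^*)^2)=2\pi+o(1)$. So it is enough to bound $\pi$ from below.

Let $\mathcal F$ be generated by the sums $a_{vw}+a_{v'w}$ for $w\in\oC$, and by all pairs other than those
between $\{v,v'\}$ and $\oC$. Given $\mathcal F$, each $w\in\oC$ with sum one is attached to $v$ or to $v'$ by
an independent fair coin. The conductance of a cut with $\sigma_v=\sigma_{v'}$ does not depend on the coins.
So the set $\Sigma'$ of minimizers of $\phi$ in $\{\sigma\in\Sigma:\sigma_v=\sigma_{v'}\}$ is
$\mathcal F$-measurable.

Fix $\sigma\in\Sigma'$ and write $f_u=\sigma_u(A\sigma)_u$ for $u\in V$. Let $U_\pm$ be the set of nodes
$w\in\oC$ with sum one and $\sigma_w=\pm\sigma_v$. Let $\zeta_\pm$ be the number of nodes of $U_\pm$ attached
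to $v$, minus $|U_\pm|/2$. Then
\[
f_v=\bar f+\zeta_+-\zeta_-,\qquad d_v=\bar d+\zeta_++\zeta_-,
\]
where $\bar f$ and $\bar d$ are the averages over the coins. For a constant $K$, let
$\mathcal A\in\mathcal F$ be the event that there are $\sigma\in\Sigma'$ and $w\in\oC$ such that
\[
\sigma_w=-\sigma_v,\quad a_{vw}+a_{v'w}=0,\quad|U_\pm|\ge d/2,\quad\bar f+f_w+|\bar d-d_w|\le2K\sqrt d .
\]
On $\mathcal A$, choose such $\sigma$ and $w$ before the coins are tossed. By the central limit theorem, with
conditional probability at least some $c_K>0$ we have $\zeta_+<-K\sqrt d$ and $\zeta_->K\sqrt d$. In that case
\[
f_v+f_w+|d_v-d_w|\le2K\sqrt d+2\max\{\zeta_+,-\zeta_-\}<0 .
\]
Changing the signs of $v$ and $w$ changes the number of cut edges by $f_v+f_w$, and decreases the smaller
volume by at most $|d_v-d_w|$. Since $\phi(\sigma)\le1$, the new cut has strictly smaller conductance. Then no
minimizer has $v$ and $v'$ on the same side. Thus
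\begin{equation}
\label{eq:pi}
\pi\ge c_K\,\P(\mathcal A).
\end{equation}

It remains to show that $\mathcal A$ is likely to hold when $\sigma^*_v=\sigma^*_{v'}$. In that case
$\sigma^*\in\Sigma'$, and we check the conditions for $\sigma=\sigma^*$. Below, $O_P$ and $o_P$ denote bounds
in probability, with constants depending only on $\beta$ and $\Lambda$. By Lemmas~\ref{l:reduction}
and~\ref{l:forcing}, a.a.s.\ $D(\sigma^*)=O(1)$ and $p|\sigma^*(V)|=O(\sqrt d)$. Lemma~\ref{l:fields} then gives
$T(\sigma^*)=O_P(m\sqrt d)$. For $u\in\cC$ put $g_u=\sum_{u'\in\cC\setminus\{u\}}(a_{uu'}-p)\sigma^*_{u'}$.
By \eqref{eq:cutnorm}, $\sum_u|g_u|=O_P(m\sqrt d)$. The nodes of $\cC\setminus\cS$ are exchangeable, so
$h_v(\sigma^*)$, $h_{v'}(\sigma^*)$ and $g_v$ are all $O_P(\sqrt d)$. Therefore
\[
|\bar f|\le\tfrac12|h_v+h_{v'}|+|g_v|+p|\sigma^*(V)|+p=O_P(\sqrt d).
\]
Also $\E|\bar d-d|\le\E|d_v-d|=O(\sqrt d)$, because $m(q-p)=O(\sqrt d)$.

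Since $p=o(1)$, the nodes $v$ and $v'$ have $o_P(d)$ common neighbours in $\oC$. Hence
$|U_+|+|U_-|=2d+o_P(d)$ and
\[
\big||U_+|-|U_-|\big|\le|h_v+h_{v'}|+2p|\sigma^*(\oC)|+o_P(d)=o_P(d).
\]
Finally, a.a.s.\ at least $n/4$ nodes of $\oC$ lie on the side opposite to $v$ and are adjacent to neither $v$
nor $v'$. By \eqref{eq:good} and \eqref{eq:degreesum}, one of them, $w$, has
$|(W\sigma^*)_w|+|d_w-d|=O(\sqrt d)$. For this node $|f_w|\le|(W\sigma^*)_w|+p|\sigma^*(V)|+p=O(\sqrt d)$.

So we can fix $K$ such that $\P(\mathcal A)\ge1-\pi-1/4$ for large $n$. With \eqref{eq:pi} this gives
$\pi\ge3c_K/(4+4c_K)$. \hfill$\Box$

\section{Implications for local graph clustering}
\label{sec:implications}

In this section we no longer assume \eqref{eq:assume}. We take $q=(1+c)p$ for a fixed $c>0$, and
$np=\omega(\log n)$. Theorems~\ref{thm:size} and~\ref{thm:linear} use no seeds.

\subsection{Sets of prescribed size}

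Put $I(c)=(1+c)\log(1+c)-c$. The following theorem adapts the analysis of the maximum likelihood estimator in
\cite{HWX17} to conductance.

\begin{theorem}
\label{thm:size}
Suppose that $p=o(1)$, $m=o(n)$ and $\liminf mp\,I(c)/\log(n/m)>2$. Then a.a.s.\ every set $U$ that minimizes
conductance among the sets of size $m$ satisfies $|U\setminus\cC|=o(m)$.
\end{theorem}
\noindent{\bf Proof:}
Let $e(U)$ be the number of edges inside $U$. A.a.s.\ all degrees are $(1+o(1))d$. Then a set of size $m$ has
conductance $1-2e(U)/\vol(U)$, and a minimizer has $e(U)\ge(1-o(1))e(\cC)$. Since $mp\to\infty$,
Lemma~\ref{l:bernoulli} shows that a.a.s.\ $e(X)=q\binom{|X|}2+o(m^2p)$ for all $X\subseteq\cC$.

Fix $\eta>0$ and suppose that a minimizer has $j\ge\eta m$ nodes outside $\cC$. Then $U$ contains
$N_j=\binom m2-\binom{m-j}2\ge j(m-1)/2$ pairs that are not inside $\cC$, and at least $(1+c-o(1))pN_j$ of them
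are edges. For a given $U$, the Chernoff bound shows that this has probability at most
$\exp(-(1-o(1))jmp\,I(c)/2)$. The number of such sets is at most $2^m(en/j)^j=\exp((1+o(1))j\log(n/m))$.
A union bound over the sets and over $j$ completes the proof. \hfill$\Box$

\medskip
The constant $2$ is optimal. By \cite{HWX17}, if the lower limit in Theorem~\ref{thm:size} is less than $2$,
then no estimator recovers a uniformly random planted set with $o(m)$ errors.

As an example, take the moderately sparse regime $p=\log^r(n)/n$, $r>1$, of \cite{AKL18}. There are positive
constants $K_1$ and $K_2$, depending on $c$ and $r$, such that Theorems~\ref{thm:split} and~\ref{thm:size} both
apply when
\[
K_1\frac{n\log\log n}{\log^rn}\le m\le K_2\frac n{\log^{r/2}n}.
\]
In this whole range the best set of size $m$ is almost exactly $\cC$, while the best set of unrestricted size
contains only half of $\cC$.

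Seeds do not repair the unrestricted objective. Suppose in addition that $mp=\omega(\log(n/m))$, and choose
$k=o(m)$ with $kp=\omega(\log(n/m))$. Select the nodes with more than $k(p+q)/2$ neighbours among the seeds.
By the Chernoff bound, each node is misclassified with probability $e^{-\Omega(kp)}=o(m/n)$. So this count,
which up to degree weights is the one-step term of PPR, recovers $\cC$ with $o(m)$ errors. Yet the set of
minimum conductance that contains the same seeds misses half of $\cC$.

\subsection{Planted subgraphs of linear size}

For $m$ linear in $n$ the mean-field computation is accurate. Carrying it out over all sets shows that the
planted cut is sometimes the minimizer, which qualifies the negative conclusion of \cite[Section~6.3]{AKL18}.

\begin{theorem}
\label{thm:linear}
Let $m=\lfloor\kappa n\rfloor$ for a fixed $\kappa\in(0,1)$, and put $\chi=1-2\kappa-c\kappa^2$. If $\chi=0$ or
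$c\min\{\kappa,1-2\kappa\}>1$, then a.a.s.\ every minimum conductance cut differs from the partition
$\{\cC,\oC\}$ in $o(n)$ nodes. If $\chi\ne0$ and $c\min\{\kappa,1-2\kappa\}<1$, then a.a.s.\ every such cut
differs from it in $\Omega(n)$ nodes.
\end{theorem}
\noindent{\bf Proof:}
Let the side of smaller expected volume have $xn$ nodes in $\cC$ and $yn$ nodes in $\oC$. By the concentration
of the degrees and the spectral bound, a.a.s.\ the conductance is uniformly within $o(1)$ of
\[
\bar\phi(x,y)=1-\frac{(x+y)^2+cx^2}{(1+c\kappa)x+y},\qquad\bar\phi(0,0)=1 .
\]
It is therefore enough to minimize this continuous function on the polygon given by $0\le x\le\kappa$,
$0\le y\le1-\kappa$ and $(1+c\kappa)x+y\le(1+c\kappa^2)/2$. The numerator of the fraction is strictly convex
and the denominator is linear, so the minimum is attained only at vertices other than the origin.

If $\chi=0$, all these vertices describe the planted cut. If $\chi>0$, they describe the planted cut
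$(\kappa,0)$ and, up to complement, the cut $(\kappa,\chi/2)$. Here
\[
\bar\phi(\kappa,\chi/2)-\bar\phi(\kappa,0)=\frac{1-c\kappa^2}2-\frac{1-\kappa}{1+c\kappa}
=\frac{\chi\,(c\kappa-1)}{2(1+c\kappa)}.
\]
If $\chi<0$, they describe the planted cut $(0,1-\kappa)$ and, up to complement, the cut $(x_0,0)$ with
$x_0=(1+c\kappa^2)/(2+2c\kappa)<\kappa$. Here
\[
\bar\phi(x_0,0)-\bar\phi(0,1-\kappa)=1-\frac{(1+c)x_0}{1+c\kappa}-\kappa
=\frac{|\chi|\,(c(1-2\kappa)-1)}{2(1+c\kappa)^2}.
\]
For $\chi>0$, the inequality $c\kappa\ge1$ implies $1-2\kappa>\kappa$. For $\chi<0$, the inequality
$c(1-2\kappa)\ge1$ implies $c\kappa>1$. So in both cases the difference has the sign of
$c\min\{\kappa,1-2\kappa\}-1$. \hfill$\Box$

\medskip
The main numerical example of \cite{AKL18} has $\kappa=0.2$ and $c=1$. For these values the limiting minimizer
contains $\cC$, has $0.48n$ nodes and has conductance $0.48$, whereas $\cC$ has conductance $2/3$.

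\section{Conclusions and future research}
\label{sec:conclusions}

Under the assumptions \eqref{eq:assume}, the minimum conductance cut has a phase transition when the excess
degree $m(q-p)$ of a planted node is of the order of $\sqrt{np}$. Well above this scale, the cut keeps almost
all planted nodes together, as the mean-field computation suggests. Below a small constant multiple of it, the
cut divides them evenly, even in cases where conductance at the correct size identifies them.

We have located the transition only up to a constant factor, and our value of $\lambda_0$ is not explicit.
It would be interesting to know whether there is a critical value, and how it compares with the value $1/e$ for
belief propagation. The assumption $mp\ge\beta\log(n/m)$ is used only in \eqref{eq:f4}. Removing it would
extend the results to much smaller communities with $q\gg p$. Finally, our theorems concern cuts whose
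conductance is very close to the minimum. The sets returned by a PPR sweep need not be that close, and their
behaviour requires a separate analysis.

\begin{table}[ht]
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{ll}
\hline\noalign{\smallskip}
Symbol & Meaning\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$\cC$, $\cS$ & planted set (size $m$) and seed set (size $k$)\\
$G$, $G_0$ & graph with and without the added edges\\
$d$, $\lambda$, $\Delta$ & $np$, \ $m^2(q-p)^2/d$, \ $(1+\sqrt\lambda)m\sqrt d$\\
$W$ & centred adjacency matrix of $G_0$\\
$\Sigma$ & cuts with all seeds on the positive side\\
$\phi(\sigma)$, $b(\sigma)$ & conductance and bias of a cut\\
$Q_F=H_F+R_F$ & score of a cut in a graph $F$\\
$D(\sigma)$ & deficit of a cut in $G_0$, in units of $m\sqrt d$\\
$\cN_t$ & cuts of deficit at most $t$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\end{document}
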